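# A Short Proof of False Discovery Rate Control for Threshold Selection in Feature Screening

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Reflection via data splitting (REDS), due to Guo, Ren, Zou, and Li, chooses the threshold of a marginal screening method from the data and controls the false discovery rate asymptotically. The known proof bounds the random threshold from above and from below, so that a tail symmetry lemma and a law of large numbers both apply to it. We give a self-contained proof that needs neither bound. With high probability, any threshold that admits one uninformative predictor also admits every strong signal. Null counts that are too small for the law of large numbers are then already within the error budget. The required symmetry follows by exchanging two identically distributed variables. The argument bounds the false discovery proportion simultaneously at all thresholds that pass the selection criterion. A few more lines give the guarantee for the full-sample hard-thresholding rule.

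**KEYWORDS:** Data splitting; Exchangeability; False discovery rate; Feature screening; Symmetry.

## 1. Introduction

When the number of predictors far exceeds the sample size, an analysis often begins by ranking them by a marginal utility and discarding those below a threshold (Fan and Lv 2008). The threshold decides how much noise survives, but the null distributions needed to calibrate it are rarely available. Guo et al. (2023), henceforth GRZL, addressed this problem with the REDS procedure. It compares the utilities from two subsamples of unequal size and applies the threshold of Barber and Candès (2015) to the resulting signed statistics. Their main result, Theorem 1, states that REDS controls the false discovery rate (FDR) asymptotically.

Related uses of sample splitting appear in Zou et al. (2020), Dai et al. (2023), and Du et al. (2023). Marginal symmetry alone does not justify thresholds of this kind (Zhang 2026), so the asymptotic theory also uses a law of large numbers for the null counts. This law fails in the far tail, and the usual remedy is to show that the selected threshold stays out of that region. Dai et al. (2023) ensured this in their general result by assuming that a fixed threshold is feasible. Papazoglou and Yin (2026) used a similar condition and a localization lemma. Fan et al. (2025, Theorem 1) gave a short general argument, but took both approximate symmetry and localization as hypotheses.

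For REDS, those two properties account for most of the work. The proof in GRZL, which is the only one we know of, uses a two-sided tail symmetry lemma from their supplement. It compares a null quantile with the size of the strong signals and bounds the threshold by that quantile. It then shows that the threshold diverges, so that the lemma applies.

In this article we prove the theorem without locating the threshold. If there are $\beta$ strong signals and the target level is $\alpha$, we replace each null count by its maximum with $\alpha\beta$. The resulting comparisons hold at every threshold, and the replacement costs nothing once the strong signals are selected. This removes the quantile comparison and both bounds on the threshold. A one-sided inequality, proved by an exchange argument, replaces the tail symmetry lemma. The proof uses only conditioning, monotonicity, and the union bound.

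Some ingredients are borrowed. The use of strong signals to bound the number of discoveries from below is taken from GRZL; see also Liu and Shao (2014). Liu (2013) handled the far tail separately by building a fallback threshold into the procedure, whereas we leave the procedure unchanged. Our exchange step is an approximate form of the swap symmetry behind knockoffs (Barber and Candès 2015).

Section 2 recalls the procedure. Section 3 states the results and discusses their conditions, and Section 4 concludes. The Appendix gives the proofs in full.

## 2. Feature Screening with FDR Control

### 2.1. The REDS Procedure

We use the setting of GRZL. Predictor $j\in\{1,\ldots,p\}$ has a marginal utility $\omega_j\ge0$, with a nonnegative estimator based on independent and identically distributed (iid) observations. For a sequence $b_n\to0$, the uninformative set is $\mathbb H_0=\{j:\omega_j\le b_n\}$, and $\mathbb H_1$ is its complement. Their sizes are $p_0$ and $p_1=o(p)$.

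Fix $K\ge3$ and divide the $n$ observations at random into groups of sizes $n_1=n(K-1)/K$ and $n_2=n/K$. The groups give independent estimates $\widehat\omega_{j1}$ and $\widehat\omega_{j2}$. With $\gamma>0$ the known exponent in the null convergence rate, put

$$
A_j=n_1^\gamma\widehat\omega_{j1},\qquad B_j=n_2^\gamma\widehat\omega_{j2},\qquad
W_j=\begin{cases}A_j,&A_j>B_j,\\-B_j,&A_j\le B_j.\end{cases}\tag{1}
$$

For $t\ge0$, define the counts

$$
R(t)=\#\{j:W_j\ge t\},\qquad V_\pm(t)=\#\{j\in\mathbb H_0:\pm W_j\ge t\}.
$$

The false discovery proportion at $t$ is $\mathrm{FDP}(t)=V_+(t)/\{R(t)\vee1\}$. At level $\alpha\in(0,1)$, REDS computes

$$
L=\inf\left\{t>0:\frac{1+\#\{j:W_j\le-t\}}{R(t)\vee1}\le\alpha\right\},\qquad\inf\emptyset=\infty,\tag{2}
$$

and selects $\mathcal M(L)=\{j:W_j>L\}$. Its FDR is the expected false discovery proportion of this set. The strict inequality follows Algorithm 1 and the proof in GRZL. The version with $W_j\ge L$, which appears in their Section 2.1, is covered in Remark A.1.

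Call $t>0$ *admissible* if

$$
\#\{j:W_j\le-t\}\le\alpha R(t).\tag{3}
$$

Every $t$ in the set in (2) is admissible. The counts are left-continuous step functions, so that set is a finite union of intervals $(u,v]$. Hence either $L=\infty$ and nothing is selected, or $\mathcal M(L)=\{j:W_j\ge t\}$ for an admissible $t$ slightly larger than $L$.

### 2.2. The Hard-Thresholding Rule

GRZL also proposed a variant, called HTR, that uses REDS only to set the model size. It computes the full-sample estimates $\widehat\omega_j$ and keeps the predictors with the $|\mathcal M(L)|$ largest values.

## 3. Theoretical Results

### 3.1. General Settings

The two conditions below are those of GRZL, who apply the first to both subsamples and to the full sample. Write $\widehat\omega_j^{(m)}$ for the estimate from $m\in\{n_1,n_2,n\}$ observations, and $\mathcal N_j$ for the null limit of $m^\gamma\widehat\omega_j^{(m)}$. All limits are taken as $(n,p)\to\infty$.

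**Condition 1 (Marginal utilities).** (i) For some $\eta>0$,

$$
\frac{\Pr(m^\gamma\widehat\omega_j^{(m)}>t)}{\Pr(\mathcal N_j>t)}\to1\quad\text{uniformly over }j\in\mathbb H_0\text{ and }0<t<m^\eta.
$$

(ii) There are sequences $\delta=\delta_{p,n}\to0$ and $d=d_{p,n}\to0$ such that $\Pr(|\widehat\omega_j^{(m)}-\omega_j|\ge\delta)\le d$ for every $j$.

Let $a=(K-1)^\gamma>1$ and $T_U=n_1^\gamma\delta$. Call $j\in\mathbb H_1$ a *strong signal* if $\omega_j>2a\delta/(a-1)$, and let $\beta=\beta_{p,n}$ be the number of strong signals. Put $\mu_\pm(t)=\mathbb EV_\pm(t)$ and $G_\pm=\mu_\pm/p_0$. As in GRZL, $\tau_\pm=G_\pm^{-1}(\alpha\beta/p)\ge0$ denotes a point at which $G_\pm$ equals $\alpha\beta/p$.

**Condition 2 (Null counts).** For each choice of sign,

$$
\sup_{0\le t\le\tau_\pm}\left|\frac{V_\pm(t)}{\mu_\pm(t)}-1\right|\to0\quad\text{in probability}.
$$

We also make explicit a convention on $b_n$: the null utilities lie within the range covered by Condition 1-(i), that is,

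$$
\max_{j\in\mathbb H_0}n^\gamma\omega_j=o(n^\eta).\tag{4}
$$

**Theorem 1.** Fix $\alpha\in(0,1)$. In the setting above, assume Conditions 1–2, and let $\beta\to\infty$, $p_0d\to0$, and $T_U/n^\eta\to0$. Then, for every $\epsilon>0$,

$$
\Pr\{\mathrm{FDP}(t)\le\alpha+\epsilon\text{ for all admissible }t\}\to1.
$$

In particular, REDS satisfies $\limsup_{(n,p)\to\infty}\mathrm{FDR}\le\alpha$.

The last assertion is Theorem 1 of GRZL. Their wording leaves two points open, which the next remarks address.

*Remark 1.* Convention (4) holds for the choice $b_n=o(n^{-\gamma})$ given in GRZL. It is also implied by a bound used in their proof, namely $\Pr(\widehat\omega_{j1}>\delta)\to0$ uniformly over $\mathbb H_0$. Indeed, that bound and Condition 1-(ii) force $\omega_j\le2\delta$ on $\mathbb H_0$ for large $n$, and (4) follows from $T_U=o(n^\eta)$. Example 3.1 shows that the theorem fails if $b_n\to0$ is otherwise unrestricted.

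*Remark 2.* GRZL attach the words "and $t\to\infty$" to Condition 1-(i), but their three examples assert it uniformly on the whole interval, as above. If it is read as a condition on large $t$ only, their proof depends on the intermediate claim $L\to\infty$, which requires a comparison of $G_+$ and $G_-$ at bounded $t$. Our proof covers that reading whenever this claim holds (Remark A.2). Example 3.2 shows that the tail condition and weak convergence alone do not suffice.

The proof of Theorem 1 combines two facts. With probability tending to one, every $t>0$ with $V_+(t)>0$ satisfies

$$
V_+(t)\le\{1+o(1)\}\{V_-(t)\vee\alpha\beta\}\qquad\text{and}\qquad R(t)\ge\beta.
$$

At an admissible $t$, both terms in the maximum are therefore at most $\alpha R(t)$.

The same estimates give the guarantee for HTR, which is Theorem 4 of GRZL.

**Theorem 2.** Let $c=\{(K-1)/K\}^\gamma$. In addition to the assumptions of Theorem 1, suppose that $\omega_j>(1+c)\delta/(1-c)$ for all $j\in\mathbb H_1$. Then $\Pr(\mathrm{FDP}_{\rm HTR}\le\mathrm{FDP}_{\rm REDS})\to1$, and hence $\limsup\mathrm{FDR}_{\rm HTR}\le\alpha$.

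### 3.2. Examples

The following examples support Remarks 1–2 and play no part in the proofs. In both, take $K=3$, $\gamma=1$, $\eta=1/2$, $\alpha=1/4$, and $p=n$. Let $\xi_1,\ldots,\xi_p$ be independent standard exponential variables, read from the first observation of the sample in use. For large $n$, Condition 1-(ii) holds in both examples with $\delta=n^{-3/4}$ and $d=\exp(-n^{1/4}/3)$. Thus $p_0d\to0$ and $T_U=o(n^\eta)$.

To check Condition 2, we use a classical ratio limit theorem (see Wellner 1978). If $\Gamma_N$ is the empirical distribution function of $N$ iid uniform variables and $Nu_N\to\infty$, then $\sup_{u_N\le u\le1}|\Gamma_N(u)/u-1|\to0$ in probability. By the quantile transform and monotonicity, a tail count $V$ from a growing iid group, with mean $\mu$, satisfies $\sup_t|V(t)-\mu(t)|/\{\mu(t)\vee k_n\}\to0$ in probability whenever $k_n\to\infty$. The null statistics below form at most two such groups. Adding their bounds with $k_n=\alpha\beta p_0/p$ gives Condition 2.

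*Example 3.1.* Let $b_n=n^{-1/4}$ and $\widehat\omega_j^{(m)}=\omega_j+\xi_j/m$. If $j$ is not a perfect square, set $\omega_j=0$ and $\mathcal N_j=\xi_j$. If $j$ is a square, set $\omega_j=1$ when $j\le n/4$, and otherwise set $\omega_j=b_n$ and $\mathcal N_j=j+\xi_j$. Each fixed square is eventually informative. The ratio in Condition 1-(i) is identically one for large $n$, but (4) fails.

By Lemma A.1, which does not use (4), with probability tending to one no $W_j$ is at or below $-2T_U$, and every square has $W_j>2T_U$. Then $L\le2T_U$ and all squares are selected. Asymptotically half of them are uninformative, so $\liminf\mathrm{FDR}\ge1/2>\alpha$.

*Example 3.2.* Set $\widehat\omega_j^{(m)}=\omega_j=1$ when $j$ is a square. For all other $j$, set $\omega_j=0$, $\mathcal N_j=\xi_j\vee3$, and $m\widehat\omega_j^{(m)}=(1-1/m)\mathcal N_j$. Then (4) holds and $m\widehat\omega_j^{(m)}$ converges in distribution to $\mathcal N_j$. For $3\le t<m^{1/2}$, the ratio in Condition 1-(i) is $e^{-t/(m-1)}$, which tends to one uniformly.

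However, each null $W_j$ equals $3(1-1/n_1)$ with probability $(1-e^{-3})^2>0.9$. With probability tending to one, the inequality in (2) therefore holds at $t=1$, and at least $0.9p$ predictors are selected. At most $\sqrt p$ are informative, so $\mathrm{FDR}\to1$.

## 4. Concluding Remarks

FDR control for REDS does not require knowing where the threshold falls. As a result, the proof needs no information about the signs of weakly informative statistics, which any upper bound on $L$ must take into account.

The proof also shows how little some of the assumptions are used. Sparsity serves only to pass from $p_0d\to0$ to $pd\to0$. The divergence of $\beta$ matters for verifying Condition 2, but not for deducing the theorem from it. The added one in the numerator of (2) is not used. The argument gives no information on error counts of constant order, so the per family error rate needs a separate treatment.

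## Appendix: Proofs

Put $T=2T_U/(a-1)$. We first give two lemmas. One separates the strong signals from all negative statistics, and the other compares the two null tails.

**Lemma A.1.** Fix any $j$ and suppose that $|\widehat\omega_{jk}-\omega_j|<\delta$ for $k=1,2$, an event of probability at least $1-2d$. Then $W_j>-T$. If also $\omega_j>2a\delta/(a-1)$, then $W_j>T$.

*Proof.* Both $A_j$ and $aB_j$ differ from $n_1^\gamma\omega_j$ by less than $T_U$. If $A_j\le B_j$, then $(a-1)B_j\le aB_j-A_j<2T_U$, so $A_j\le B_j<T$. This proves the first claim. Under the extra assumption, $A_j>(a+1)T_U/(a-1)>T$. This rules out $A_j\le B_j$, so $W_j=A_j>T$. □

**Lemma A.2.** Fix $\rho\in(1,1.2)$ and let $\lambda=\rho^2/(2-\rho^2)$. Under the assumptions of Theorem 1, for all large $n$,

$$
\mu_+(t)\le\lambda\mu_-(t)+8p_0d\qquad\text{for all }t>0.
$$

*Proof.* For large $n$, every $j\in\mathbb H_0$ and every half-line $I=(s,\infty)$ with $s>0$ satisfy

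$$
\Pr(A_j\in I)\le\rho\Pr(B_j\in I)+d,\qquad\Pr(B_j\in I)\le\rho\Pr(A_j\in I)+d.\tag{A.1}
$$

For $s<n_2^\eta$ this follows from Condition 1-(i). For $s\ge n_2^\eta$ both probabilities are at most $d$ by Condition 1-(ii), since $n_1^\gamma\omega_j+T_U=o(n^\eta)$. Taking left limits extends (A.1) to $I=[s,\infty)$, and it is trivial for $I=\mathbb R$.

Let $B_j'$ be an independent copy of $B_j$. Then

$$
\begin{aligned}
\Pr(W_j\ge t)&=\Pr(A_j\ge t,\ A_j>B_j)\\
&\le\rho\Pr(B_j'\ge t,\ B_j'>B_j)+d\\
&\le\tfrac{\rho}{2}\Pr(B_j'\vee B_j\ge t)+d\\
&\le\tfrac{\rho^2}{2}\Pr(A_j\vee B_j\ge t)+2d.
\end{aligned}
$$

The first and third inequalities apply (A.1) conditionally on $B_j$. For the second, exchanging $B_j$ and $B_j'$ gives a disjoint event of equal probability, and both events lie in $\{B_j'\vee B_j\ge t\}$.

Since $A_j\vee B_j=|W_j|$, summing over $\mathbb H_0$ yields $2\mu_+(t)\le\rho^2\{\mu_+(t)+\mu_-(t)\}+4p_0d$. Rearrange and use $2-\rho^2>1/2$. □

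**Proof of Theorem 1.** Take $\rho$ and $\lambda$ as in Lemma A.2. Lemma A.1 gives $\mu_-(T)\le2p_0d\to0$, so $\mu_+(T)\to0$ by Lemma A.2. Lemma A.1 also gives $\Pr\{R(T)<\beta\}\le2\beta d\to0$. Hence, with probability tending to one,

$$
V_+(T)=0\qquad\text{and}\qquad R(T)\ge\beta.\tag{A.2}
$$

Also with probability tending to one, for all $t\ge0$,

$$
V_+(t)\le\rho\{\mu_+(t)\vee\alpha\beta\},\qquad\mu_-(t)\le\rho\{V_-(t)\vee\alpha\beta\}.\tag{A.3}
$$

Up to $\tau_+$ and $\tau_-$, respectively, these follow from Condition 2. Beyond those points, monotonicity gives $V_+(t)\le V_+(\tau_+)\le\rho\mu_+(\tau_+)\le\rho\alpha\beta$ and $\mu_-(t)\le\mu_-(\tau_-)\le\alpha\beta$.

Assume (A.2)–(A.3), and let $t$ be admissible. If $V_+(t)=0$, then $\mathrm{FDP}(t)=0$. Otherwise (A.2) gives $t<T$ and so $R(t)\ge\beta$. Together with (3), this yields $V_-(t)\vee\alpha\beta\le\alpha R(t)$. By Lemma A.2 and the second inequality in (A.3),

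$$
\mu_+(t)\vee\alpha\beta\le\lambda\rho\,\alpha R(t)+8p_0d.\tag{A.4}
$$

The first inequality in (A.3) now gives

$$
\mathrm{FDP}(t)\le\lambda\rho^2\alpha+8\rho\,p_0d.
$$

Since $p_0d\to0$, and $\lambda\rho^2\to1$ as $\rho\downarrow1$, the first assertion follows. REDS either selects nothing or selects at an admissible threshold. Its FDP is at most one, so $\mathrm{FDR}\le\alpha+\epsilon+o(1)$ for every $\epsilon>0$. □

**Proof of Theorem 2.** Since $ac=\{(K-1)^2/K\}^\gamma\ge1$, we have $a+c\ge2$, that is, $1-c\le a-1$. Thus, with probability at least $1-p_1d$, every $j\in\mathbb H_1$ satisfies

$$
n^\gamma\widehat\omega_j>n^\gamma(\omega_j-\delta)>2T_U/(1-c)\ge T.
$$

As $T=o(n^\eta)$, Condition 1-(i) gives, for large $n$,

$$
\sum_{j\in\mathbb H_0}\Pr(n^\gamma\widehat\omega_j>T)\le2\sum_{j\in\mathbb H_0}\Pr(A_j>T)\le2\{\mu_+(T)+\mu_-(T)\}\to0.
$$

With probability tending to one, the full sample therefore ranks all of $\mathbb H_1$ above all of $\mathbb H_0$. On this event, HTR has the fewest false discoveries among all sets of size $|\mathcal M(L)|$. Theorem 1 completes the proof. □

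*Remark A.1 (Selection with $W_j\ge L$).* Suppose that $G_+$ is continuous, as GRZL take it to be in their Appendix. On the event (A.2)–(A.3), if $V_+(L)>0$ then $L<T$, so (A.4) holds for admissible $t$ just above $L$. Letting $t\downarrow L$ and using $R(t)\le R(L)$ gives (A.4) at $t=L$. The same FDP bound therefore holds for $\{j:W_j\ge L\}$.

*Remark A.2 (Condition 1-(i) for large $t$ only).* Under this reading, for each $\rho$ there is a constant $t_0$ such that (A.1) holds for $s\ge t_0$ and large $n$. At level $t$, the proof of Lemma A.2 uses only $\mathbb R$ and half-lines inside $[t,\infty)$, so the lemma holds for $t\ge t_0$.

In (A.2), replace $V_+(T)=0$ by $V_+(T\vee t_0)=0$, which follows in the same way from $\mu_-(T\vee t_0)\le\mu_-(T)$. If $t\ge t_0$ and $V_+(t)>0$, we still have $t<T$. The FDP bound thus holds for all admissible $t\ge t_0$. Hence $\limsup\mathrm{FDR}\le\alpha$ whenever $L\to\infty$ in probability.
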